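# Algorithmic Stability of Multi-Objective Learning with Conflict Avoidance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the algorithmic stability of multi-objective learners that follow the *conflict-avoidant* direction, such as the multiple gradient descent algorithm (MGDA). With smooth, strongly convex losses and fixed task weights, replacing one of $n$ samples moves the learned model by $O(1/n)$. Chen et al. (2024) proposed that conflict avoidance must be traded against stability, but their analysis leaves open whether the trade-off is inherent, and even whether MGDA is stable. We answer both questions. Our first result shows that the worst-case stability of MGDA with step size $\eta$ is $(\log n)^{-\Theta(\eta)}$. With small steps, one sample moves the output by a constant, even for well-conditioned least squares in three dimensions with $O(\log\log n)$ tasks. We then allow every update a relative error $\zeta\ge\eta$. For two tasks and small $\zeta$, the best stability of a deterministic first-order method is $n^{-\Theta(\zeta)}$. Finally, we require only that the output is Pareto optimal and gives each of $m$ tasks a $1-\varepsilon$ fraction of the best common improvement. The optimal stability, over all learners, is then $\Theta(\min\{\sqrt{\log m/\varepsilon}/n,\ 1/\sqrt n\})$.

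## 1 INTRODUCTION

Many learning problems ask one model to do well on several losses. The simplest approach minimizes a fixed weighted sum, but this can make some task worse than it was at initialization. MGDA (Fliege and Svaiter, 2000; Désidéri, 2012) avoids such conflicts by recomputing the weights at every step so that all losses decrease. It has become a standard method for multi-task learning (Sener and Koltun, 2018). However, in experiments it often does no better on test data than fixed weights (Kurin et al., 2022; Xin et al., 2022).

Chen et al. (2024) examined this gap through algorithmic stability. They analyzed MoDo, a stochastic method that interpolates between fixed weights and MGDA. For strongly convex losses and $T$ steps, their generalization bound is $O(n^{-1/2})$ if the weights move by $O(1/T)$ per step. Otherwise it is $O(\sqrt{T/n})$. On this basis they proposed a trade-off between generalization and conflict avoidance.

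The second bound relies on the chance that the replaced sample is never drawn. It therefore says nothing about full-batch or multi-pass training. It also does not show that a better algorithm or analysis is impossible. This leaves the following questions.

> Is MGDA algorithmically stable on smooth, strongly convex losses? More generally, what is the best stability that a conflict-avoidant learner can have?

Standard arguments do not decide the matter. The usual proof of stability needs a contractive update (Hardt et al., 2016), whereas the MGDA direction is only $1/2$-Hölder continuous (Svaiter, 2018). On the other hand, one irregular step merely turns a perturbation of size $1/n$ into one of size $1/\sqrt n$. The issue is whether such effects can accumulate while every loss decreases. Our contributions are as follows.

1. We show that they can. The worst-case stability of MGDA is $(\log n)^{-\Theta(\eta)}$, and the lower bound holds for quadratic losses in $\mathbb R^3$ (Theorem 1).
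2. We show that the trade-off is inherent for deterministic first-order methods. If each update has relative error at most $\zeta$, the best stability for two tasks is $n^{-\Theta(\zeta)}$ when $\eta\le\zeta$ and $\zeta$ is small (Theorem 2). In this regime, stability can tend to zero exactly when $\zeta\log n\to\infty$.
3. We show that the final guarantee of MGDA is much cheaper than its trajectory. A Pareto optimal model that harms no task can be learned with stability $O(\sqrt{\log m}/n)$. We determine the optimal rate up to a constant for every number of tasks and every required fraction of the common improvement, including for randomized learners (Theorem 3).

### 1.1 Related Work

**Multi-Objective Learning.** The closest work is Chen et al. (2024), who introduced stability analysis for multi-objective learning and proved upper and lower bounds for MoDo. Zhang et al. (2025) study the cost of staying near the conflict-avoidant direction at every iteration. Linear convergence of MGDA under strong convexity is known (Fliege et al., 2019; Tanabe et al., 2023), and Lemma 2 repeats that argument.

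**Regularity of the MGDA Direction.** The direction is $1/2$-Hölder continuous (Attouch and Goudou, 2014). It is in general neither Lipschitz nor monotone (Attouch et al., 2015), and the exponent is sharp (Svaiter, 2018). Huang and Chen (2026) study regimes with better regularity. These results concern a single evaluation of the direction, while ours concern the whole run.

**Algorithmic Stability.** Stability bounds go back to Bousquet and Elisseeff (2002). Lower bounds are known for subgradient methods (Bassily et al., 2020) and for Nesterov's method (Attia and Koren, 2021). Like the latter, our second lower bound builds the loss along the trajectory, in the manner of a resisting oracle (Nemirovski and Yudin, 1983).

**Regularized Saddle Points.** Our stable learners smooth a maximum by regularizing its dual weights (Nesterov, 2005; Lin et al., 2024). We compare saddle points by adding their optimality conditions, as in Zhang et al. (2021). Mandal and Radanović (2024) control a perturbed regularized program through a combination of its dual solutions rather than the solutions themselves, which we also do. Our regularization is proportional to the common improvement available on the data. This makes the no-harm guarantee exact and the sensitivity independent of scale.

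## 2 MODEL

An instance consists of $m\ge2$ losses $\ell_i(x;z)$ with $x\in\mathbb R^d$, and an initial model $x_0$. A dataset $S=(z_1,\dots,z_n)$ defines the objectives $f_{S,i}(x)=\frac1n\sum_j\ell_i(x;z_j)$. We write $S\simeq S'$ if two datasets differ in at most one sample.

**Assumption 1.** Every $\ell_i(\cdot;z)$ is $\mu$-strongly convex and $L$-smooth. For all $i,x,z,z'$,
$$\|\nabla\ell_i(x;z)-\nabla\ell_i(x;z')\|\le G\qquad\text{and}\qquad\|\nabla\ell_i(x_0;z)\|\le B.$$

We call an instance *normalized* if this holds with $\mu=1/2$, $L=4$, $G=1$ and $B=4$. Rates written with $\Theta(\cdot)$ refer to the worst normalized instance and hide constant factors. The letters $c,C$ denote positive absolute constants, which we do not optimize. We write $\Delta_m$ for the probability simplex, and set
$$R=2B/\mu,\qquad \xi=G/(nLR),\qquad \kappa=\ln(em).$$
We assume $\xi\le1/e$. On normalized instances, $\xi=1/(64n)$.

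**Definition 1 (Stability).** The stability of a learner $A$ is $\sup_{S\simeq S'}\mathbb E\|A(S)-A(S')\|$, where the expectation is over its internal randomness.

For deterministic learners, the gradient-based stability of Chen et al. (2024) lies between $\mu\sqrt m$ and $L\sqrt m$ times this quantity.

**Conflict-Avoidant Direction.** A point is *Pareto optimal* if no other point is at least as good on every objective and better on one. Under strong convexity, these are exactly the minimizers of $\sum_i\lambda_if_{S,i}$ with $\lambda\in\Delta_m$. The conflict-avoidant direction is
$$v_S(x)=\arg\min_v\ \max_i\ \langle\nabla f_{S,i}(x),v\rangle+\tfrac12\|v\|^2. \tag{1}$$
The optimal value is $-\frac12\|v_S(x)\|^2$, and $-v_S(x)$ is the point of least norm in the convex hull of the gradients. Moreover, $v=v_S(x)$ if and only if
$$v=-\sum_i\lambda_i\nabla f_{S,i}(x)\ \text{ for some }\lambda\in\Delta_m\text{ supported on }\arg\max_i\langle\nabla f_{S,i}(x),v\rangle. \tag{2}$$
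MGDA is the iteration $x_{k+1}=x_k+\eta v_S(x_k)$. For $\eta\le1/L$, it converges to a Pareto optimal point at which no objective is larger than at $x_0$.

## 3 EXACT CONFLICT AVOIDANCE

We begin with MGDA itself. Let $x_k(S)$ be its $k$-th iterate on $S$.

**Theorem 1.**

(a) *Suppose Assumption 1 holds and $\eta\le1/L$. For all $S\simeq S'$ and all $k$,*
$$\|x_k(S)-x_k(S')\|\le44R\,\big(\ln(1/\xi)\big)^{-\eta\mu/3}.$$

(b) *For every $n$ and every $\eta\in(0,1/4]$, there is a normalized instance with quadratic losses, $d=3$ and $m=\lceil50\ln\ln(3n)\rceil+2$, and there are datasets $S\simeq S'$, such that*
$$\|x_k(S)-x_k(S')\|\ge c\,(\ln 3n)^{-C\eta}\qquad\forall k\ge5/\eta+4m.$$

Thus no step size in this range gives stability polynomial in $1/n$. If $\eta\le1/\ln\ln(3n)$, the stability is bounded below by a constant. The Hessians in (b) do not depend on the sample, so the instance is a least-squares problem with fixed design in which only one response changes.

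Appendix A contains the proof, and we describe the mechanism here. Consider tasks $f_0$ and $f_0-\gamma py$, where $y$ is one coordinate and $p$ is an affine function of the other two. While $f_0$ has positive weight, (2) says that no other task decreases more slowly than $f_0$. Hence the product $py$ cannot decrease to first order. If $y>0$ and $p$ falls towards zero, then $y$ must grow. When $p$ rises again, nothing reverses this growth.

We arrange that the other two coordinates move along a parabola, so that $p$ can approach zero at any chosen time. Each task then turns a perturbation $\delta$ into $\delta^{49/50}$. After $O(\log\log n)$ such stages, the initial size $1/n$ no longer matters.

## 4 APPROXIMATE CONFLICT AVOIDANCE

Practical methods only approximate the direction (1). We now ask how large the error must be for stability to become possible. A *deterministic first-order method* updates $x_{k+1}=x_k+\eta\hat v_k$. Here $\hat v_k$ is a function of $S$ and of the values and gradients of the losses at $x_0,\dots,x_k$.

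**Definition 2.** The method is *$\zeta$-conflict-avoidant* if $\|\hat v_k-v_S(x_k)\|\le\zeta\|v_S(x_k)\|$ at every step, on every instance and dataset.

All our upper bounds use one selection rule. Let $\varphi=(\varphi_1,\dots,\varphi_m)$ be differentiable, $\mu$-strongly convex functions with $\varphi_i(0)=0$. Define
$$g(\varphi)=-\min_x\max_i\varphi_i(x)\ge0,\qquad\sigma(\varphi)=\min_{\lambda\in\Delta_m}\Big\|\sum_i\lambda_i\nabla\varphi_i(0)\Big\|.$$
For $\varepsilon\in[0,1]$ and $p=1+1/\kappa$, let
$$\mathrm{Sel}_\varepsilon(\varphi)=\arg\min_x\ \max_{\lambda\in\Delta_m}\ \langle\lambda,\varphi(x)\rangle-\varepsilon\,g(\varphi)\,\|\lambda\|_p^2. \tag{3}$$
The minimizer is unique, although the optimal weights need not be.

**Lemma 1.** *Let $x=\mathrm{Sel}_\varepsilon(\varphi)$ and $g=g(\varphi)$.*

(a) *The point $x$ minimizes $\langle\lambda,\varphi\rangle$ for some $\lambda\in\Delta_m$. Moreover, $\varphi_i(x)\le-(1-\varepsilon)g$ for all $i$, and $\|x-\mathrm{Sel}_0(\varphi)\|^2\le2\varepsilon g/\mu$.*

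(b) *Let $\varphi'$ be another such family, with $\|\nabla\varphi_i-\nabla\varphi_i'\|\le\delta$ everywhere for all $i$. If $\sigma\ge\max\{\sigma(\varphi),\sigma(\varphi')\}$, then*
$$\|x-\mathrm{Sel}_\varepsilon(\varphi')\|\le\frac1\mu\min\Big\{7\delta\sqrt{\kappa/\varepsilon},\ 3\sqrt{\delta\sigma}\Big\}.$$

For $\varepsilon=0$, only the second term applies. Using this rule on the subproblem (1) gives the following method, which is MGDA when $\zeta=0$.

> **Algorithm 1: MGDA with Relative Regularization**
>
> **Input:** step size $\eta$ and accuracy $\zeta\in[0,1]$.
>
> **For** $k=0,1,\dots$
> 1. Set $\varphi_i(v)=\langle\nabla f_{S,i}(x_k),v\rangle+\frac12\|v\|^2$ for every task $i$.
> 2. Compute $\hat v_k=\mathrm{Sel}_{\zeta^2}(\varphi)$ and set $x_{k+1}=x_k+\eta\hat v_k$.

**Theorem 2.**

(a) *Suppose Assumption 1 holds, $\eta\le1/L$ and $\zeta\in(0,1]$. Algorithm 1 is $\zeta$-conflict-avoidant, never increases an objective, and converges to a Pareto optimal point. For all $S\simeq S'$ and all $k$,*
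$$\|x_k(S)-x_k(S')\|\le8R\,\xi^{\mu\zeta/(28L\sqrt\kappa)}.$$

(b) *There is an absolute constant $c_0>0$ with the following property. Let $\zeta+\eta\le c_0$, and fix $n$ and any $\zeta$-conflict-avoidant deterministic first-order method. There are a normalized instance with $m=d=2$ and datasets $S\simeq S'$ such that both runs converge and*
$$\lim_{k\to\infty}\|x_k(S)-x_k(S')\|\ge c\,n^{-C(\zeta+\eta)}.$$

For two tasks and $\eta\le\zeta\le c_0/2$, the two parts give the rate $n^{-\Theta(\zeta)}$.

The difficulty in (b) is that the method can use its error budget to erase a small perturbation. We therefore cannot choose $S$ and $S'$ in advance. Instead, we follow the runs on a path of $n+1$ datasets whose endpoints are well separated. We bisect the path, keep the half with the larger separation, and amplify that separation again. Each round takes time $O(\zeta+\eta)$, and after $\lceil\log_2n\rceil$ rounds the two datasets are neighbors. The details are in Appendix C.

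Chen et al. (2024) measure the error of the direction in absolute terms. The same construction covers that notion.

**Corollary 1.** *Suppose a deterministic first-order method always satisfies $\|\hat v_k-v_S(x_k)\|\le\bar\zeta$, where $\eta,\bar\zeta\le c/\ln(3n)$. There are a normalized instance with $m=d=2$ and datasets $S\simeq S'$ such that $\|x_k(S)-x_k(S')\|\ge c$ whenever $C\le\eta k\le c/\bar\zeta$.*

For example, regularized MGDA chooses its weights by minimizing $\|\sum_i\lambda_i\nabla f_{S,i}\|^2+\rho\|\lambda\|_2^2$. Its direction satisfies $\|\hat v-v_S\|^2\le\|\hat v\|^2-\|v_S\|^2\le\rho$. So with these step sizes, the corollary applies whenever $\rho\le c^2/\ln^2(3n)$.

## 5 CONFLICT AVOIDANCE AT THE OUTPUT

The purpose of avoiding conflicts is to obtain a model that serves every task. We now impose this requirement on the output alone. The best common improvement over $x_0$ is
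$$g_S=\max_x\min_i\ \big(f_{S,i}(x_0)-f_{S,i}(x)\big),$$
a standard merit function (see Tanabe et al., 2023).

**Definition 3.** A learner is *$\varepsilon$-dominating* if its output $\hat x$ is always Pareto optimal and satisfies $f_{S,i}(\hat x)\le f_{S,i}(x_0)-(1-\varepsilon)g_S$ for all $i$.

For $\varepsilon=1$, this says that no task is harmed, which is the guarantee of MGDA from Section 2. For $\varepsilon=0$, it forces the min-max solution.

> **Algorithm 2: Stable Pareto Selection**
>
> 1. Set $\varphi_i(u)=f_{S,i}(x_0+u)-f_{S,i}(x_0)$ and compute $g(\varphi)=g_S$.
> 2. Return $\hat x=x_0+\mathrm{Sel}_\varepsilon(\varphi)$.

Both steps are convex-concave saddle point problems.

**Theorem 3.** *Let $\varepsilon\in[0,1]$ and $m,n\ge2$.*

(a) *Under Assumption 1, Algorithm 2 is $\varepsilon$-dominating and has stability at most*
$$\frac1\mu\min\Big\{\frac{7G}{n}\sqrt{\frac\kappa\varepsilon},\ 3\sqrt{\frac{GB}n}\Big\}.$$

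(b) *There is a normalized instance with quadratic losses and $d\le1+\log_2m$ on which every $\varepsilon$-dominating learner, possibly randomized, has stability at least*
$$c\,\min\Big\{\frac1n\sqrt{\frac\kappa\varepsilon},\ \frac1{\sqrt n}\Big\}.$$

Compared with fixed weights, the no-harm guarantee therefore costs a factor $\Theta(\sqrt{\log m})$ when $n\ge\log m$. The lower bound indexes tasks by the vertices of a hypercube and averages over its edges, in the style of Enflo (1969).

### 5.1 Application to Population Risk

Stability carries the guarantee over to test data. Let the samples be i.i.d., let $F_i(x)=\mathbb E\,\ell_i(x;z)$ be finite, and let $g^\star=\max_x\min_i(F_i(x_0)-F_i(x))$.

**Corollary 2.** *Under Assumption 1, for $\varepsilon\in(0,1/2]$, Algorithm 2 satisfies*
$$\mathbb E\,F_i(\hat x)\le F_i(x_0)-(1-2\varepsilon)g^\star+\frac{4G^2\kappa}{\varepsilon\mu n}\qquad\forall i.$$

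## 6 CONCLUSION

We determined the stability cost of three forms of conflict avoidance. Following the conflict-avoidant direction closely can destroy stability even for strongly convex losses. Requiring only that the output harms no task costs a factor $\sqrt{\log m}$.

Our lower bounds concern which Pareto point is selected. They do not imply that this point is far from the population Pareto set. Theorem 2(b) does not cover randomized methods such as stochastic MoDo, and noise may improve that trade-off. The constants in the exponents of Theorems 1 and 2, and the dependence of the latter on $m$, also remain open.

## REFERENCES

A. Attia and T. Koren. Algorithmic instabilities of accelerated gradient descent. *NeurIPS*, 2021.

H. Attouch, G. Garrigos, and X. Goudou. A dynamic gradient approach to Pareto optimization with nonsmooth convex objective functions. *J. Math. Anal. Appl.*, 2015.

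H. Attouch and X. Goudou. A continuous gradient-like dynamical approach to Pareto-optimization in Hilbert spaces. *Set-Valued Var. Anal.*, 2014.

K. Ball, E. Carlen, and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 1994.

R. Bassily, V. Feldman, C. Guzmán, and K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. *NeurIPS*, 2020.

O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.

L. Chen, H. Fernando, Y. Ying, and T. Chen. Three-way trade-off in multi-objective learning: Optimization, generalization and conflict-avoidance. *JMLR*, 2024. arXiv:2305.20057.

J.-A. Désidéri. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *C. R. Math.*, 2012.

P. Enflo. On the nonexistence of uniform homeomorphisms between $L_p$-spaces. *Ark. Mat.*, 1969.

J. Fliege and B. F. Svaiter. Steepest descent methods for multicriteria optimization. *Math. Methods Oper. Res.*, 2000.

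J. Fliege, A. I. F. Vaz, and L. N. Vicente. Complexity of gradient descent for multiobjective optimization. *Optim. Methods Softw.*, 2019.

M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

C. Huang and L. Chen. Regularity-aware stochastic MGDA with adaptive per-iterate conflict-avoidant update. arXiv:2607.15412, 2026.

V. Kurin, A. De Palma, I. Kostrikov, S. Whiteson, and M. P. Kumar. In defense of the unitary scalarization for deep multi-task learning. *NeurIPS*, 2022.

X. Lin, X. Zhang, Z. Yang, F. Liu, Z. Wang, and Q. Zhang. Smooth Tchebycheff scalarization for multi-objective optimization. *ICML*, 2024.

D. Mandal and G. Radanović. Performative reinforcement learning with linear Markov decision process. arXiv preprint, 2024.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

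Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 2005.

O. Sener and V. Koltun. Multi-task learning as multi-objective optimization. *NeurIPS*, 2018.

B. F. Svaiter. The multiobjective steepest descent direction is not Lipschitz continuous, but is Hölder continuous. *Oper. Res. Lett.*, 2018.

H. Tanabe, E. H. Fukuda, and N. Yamashita. Convergence rates analysis of a multiobjective proximal gradient method. *Optim. Lett.*, 2023.

D. Xin, B. Ghorbani, A. Garg, O. Firat, and J. Gilmer. Do current multi-task optimization methods in deep learning even help? *NeurIPS*, 2022.

J. Zhang, M. Hong, M. Wang, and S. Zhang. Generalization bounds for stochastic saddle point problems. *AISTATS*, 2021.

Q. Zhang, P. Xiao, S. Zou, and K. Ji. MGDA converges under generalized smoothness, provably. *ICLR*, 2025.

# Appendix

## A PROOF OF THEOREM 1

### A.1 Upper Bound

*Proof.* We treat Algorithm 1 with any $\zeta\in[0,1]$, since the same inequalities are needed later. Let $D_k=\|x_k(S)-x_k(S')\|/R$ and $E_k=D_k+\xi$. By Lemma 2 below,
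$$D_k\le D_K+4e^{-\eta\mu K/2}\qquad\forall k\ge K. \tag{4}$$
Taking $K=0$ shows that $E_k\le5$. At step $k$, the gradients in the two runs differ by at most $LRD_k+G/n=LRE_k$. Apply Lemma 1(b) to the two subproblems, which are $1$-strongly convex, with $\sigma=LR$. This gives
$$E_{k+1}\le E_k+\eta L\min\big\{7\sqrt\kappa\,E_k/\zeta,\ 3\sqrt{E_k}\big\},\qquad E_0=\xi. \tag{5}$$

The second term gives $E_{k+1}\le6\sqrt{E_k}$, and hence $E_k\le36\,\xi^{2^{-k}}$. Let $\Lambda=\ln(1/\xi)\ge1$ and $K=\lfloor\frac12\log_2\Lambda\rfloor$. Using (4) and $\eta\mu\le1$,
$$\sup_kD_k\le36e^{-\sqrt\Lambda}+8\Lambda^{-\eta\mu/3}\le44\Lambda^{-\eta\mu/3}.\qquad\square$$

**Lemma 2.** *Let $\eta\le1/L$ and $\zeta\in[0,1]$. Algorithm 1 never increases an objective and converges to a Pareto optimal point $\bar x$. Moreover, $\|x_k-\bar x\|\le Re^{-\eta\mu k/2}$ and $\|v_S(x_k)\|\le LR$.*

*Proof.* We drop the subscript $S$. By Lemma 1(a), $\varphi_i(\hat v_k)\le0$, so smoothness gives
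$$f_i(x_{k+1})\le f_i(x_k)+\eta\varphi_i(\hat v_k)\le f_i(x_k).$$
By strong convexity, all iterates lie within $2B/\mu=R$ of $x_0$. Let $\bar x$ be a cluster point. Then $f_i(\bar x)\le f_i(x_k)$ for all $i$ and $k$.

Again by Lemma 1(a), step $k$ is a gradient step on some convex combination $f$ of the objectives. Strong convexity and the bound $\eta\|\nabla f(x_k)\|^2\le2(f(x_k)-f(x_{k+1}))$ give
$$\|x_{k+1}-\bar x\|^2\le(1-\eta\mu)\|x_k-\bar x\|^2-2\eta\big(f(x_{k+1})-f(\bar x)\big)\le(1-\eta\mu)\|x_k-\bar x\|^2.$$
Thus $x_k\to\bar x$ at the stated rate, and $\hat v_k\to0$. So some convex combination of the gradients vanishes at $\bar x$, which is therefore Pareto optimal. The same combination has norm at most $LR$ at $x_k$. $\square$

### A.2 Lower Bound

*Proof.* **Parameters.** Let
$$q=1-\eta,\quad J=\lceil50\ln\ln(3n)\rceil,\quad H=5+4\eta J,\quad\omega=e^{-3H},\quad\gamma=\omega/100.$$
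For $1\le j\le J+1$, let $s_j=\gamma^{(50/49)^{J+1-j}}$. Since $(50/49)^J\ge\ln(3n)$ and $s_j\le\gamma^{1+(J+1-j)/49}$, we have
$$s_j\le\gamma,\qquad s_{j+1}^{50}=s_j^{49},\qquad s_1^{50}\le\frac{\gamma}{3n},\qquad\sum_js_j\le1.$$
Define the times
$$k_0=\lceil1/\eta\rceil,\qquad N_j=\lceil s_j/\eta\rceil,\qquad k_j=k_{j-1}+2N_j+2,\qquad T=k_J+2+k_0.$$
Then $\eta T\le H$. Since $q^2\ge1-2\eta\ge e^{-3\eta}$,
$$q^{2T}\ge(1-2\eta)^T\ge\omega. \tag{6}$$

**The instance.** Write $x=(a,b,y)$, let $x_0=(1,1,0)$, and let $z\in\{0,1\}$. Define the affine functions $p_0=0$, $p_{J+1}=1$ and
$$p_j(a,b)=b-(q^{k_j}+q^{k_j+2})\,a+q^{2k_j+2}+s_j^{31}\qquad(1\le j\le J).$$
Their gradients have norm at most $3$. For $0\le j\le J+1$, let
$$\ell_j(x;z)=\tfrac12\big(a^2+(2-\eta)b^2+y^2\big)-\gamma\,p_j(a,b)\,y-\gamma zy.$$
The Hessians have eigenvalues in $[1-3\gamma,2+3\gamma]$, and the instance is normalized. Let $S$ consist of zeros, and let $S'$ contain a single one.

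**The run on $S$.** When $y=0$, putting all weight on task $0$ satisfies (2). Hence $x_k(S)=(q^k,q^{2k},0)$. Along this run, for $1\le j\le J$, we have $p_j=\pi_{j,k}+s_j^{31}$, where
$$\pi_{j,k}=(q^k-q^{k_j})(q^k-q^{k_j+2}).$$
Its rate of change is
$$\dot\pi_{j,k}:=(\pi_{j,k+1}-\pi_{j,k})/\eta=-q^k\big(q^k+q^{k+1}-q^{k_j}-q^{k_j+2}\big).$$
From (6) and $l\eta q^{k+l}\le q^k-q^{k+l}\le l\eta q^k$, we obtain three properties.

- **(P1)** If $k\le T$ is at distance $l\ge1$ from $[k_j,k_j+2]$, then $\pi_{j,k}\ge\omega(l\eta)^2$.
- **(P2)** The value $\pi_{j,k}$ is negative only for $k=k_j+1$, and there $\dot\pi_{j,k}=-\pi_{j,k}/\eta$. Also $\pi_{j,k_j}=0$ and $-\dot\pi_{j,k_j}=\eta q^{2k_j+1}\ge\omega\eta$.
- **(P3)** If $k=k_j-l$ with $l\ge1$, then $-\dot\pi_{j,k}\ge q^k(q^k-q^{k_j+2})\ge\pi_{j,k}/(l\eta)$.

**The run on $S'$.** Write $x_k(S')=(a_k,b_k,y_k)$ and $e_k=\|(a_k,b_k)-(q^k,q^{2k})\|$. At a given step, let $v$ and $\lambda$ satisfy (2), and put $\dot p_j=\langle\nabla p_j,(v_a,v_b)\rangle$. Then
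$$(v_a,v_b)=-\big(a_k,(2-\eta)b_k\big)+\gamma y_k\sum_j\lambda_j\nabla p_j,\qquad v_y=-y_k+\frac\gamma n+\gamma\sum_j\lambda_jp_j. \tag{7}$$
Comparing task $j$ with task $0$ in (2) gives
$$\lambda_0>0\ \Rightarrow\ p_jv_y+y_k\dot p_j\ge0,\qquad\qquad\lambda_j>0\ \Rightarrow\ p_jv_y+y_k\dot p_j\le0. \tag{8}$$
From (7) we also have, for $1\le j\le J$,
$$e_{k+1}\le qe_k+3\eta\gamma|y_k|,\quad|p_j-\pi_{j,k}-s_j^{31}|\le3e_k,\quad|\dot p_j-\dot\pi_{j,k}|\le6e_k+9\gamma|y_k|. \tag{9}$$
By induction, $|y_k|\le4\gamma$ and $e_k\le12\gamma^2$ for all $k$. Indeed, these bounds give $|p_j|\le3$, and then (7) and (9) give them at step $k+1$.

Lemma 3 below shows that $y_{k_0}\ge s_1^{50}$. Applying Lemma 4 for $j=1,\dots,J$ gives a step $k\le k_J+1$ with $y_k\ge s_{J+1}^{50}=\gamma^{50}$. By Lemma 3 again, $y_T\ge\gamma^{51}$.

It remains to show that the separation persists. For $k\ge T$ and $1\le j\le J$, we have $q^k\le q^{k_j+2}/2$, so $\pi_{j,k}\ge\omega/4$. Hence $p_j\ge\omega/8$ for all $j\ge1$. If $\lambda_0=0$, then (7) gives $v_y\ge\gamma\omega/8-y_k$. If $\lambda_0>0$, then (8) with $j=J+1$ gives $v_y\ge0$. In both cases $y_{k+1}\ge\min\{y_k,\gamma\omega/8\}$. Therefore
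$$\|x_k(S)-x_k(S')\|\ge y_k\ge\gamma^{51}\ge c\,(\ln3n)^{-C\eta}\qquad\forall k\ge T.$$
Finally, $T\le5/\eta+4J$. $\square$

**Lemma 3.** *For $0\le k\le k'\le T$, we have $e_k\le y_k$ and $y_{k'}\ge\omega y_k$. Moreover, $y_{k_0}\ge\gamma/(3n)$.*

*Proof.* Consider a step with $e_k\le y_k$. By (9), the errors in $p_j$ and $\dot p_j$ are at most $3y_k$ and $7y_k$. If every task of positive weight has $p_j\ge-5y_k$, then (7) gives
$$v_y\ge\gamma/n-(1+5\gamma)y_k. \tag{10}$$
Otherwise, some task has $\lambda_j>0$ and $p_j<-5y_k$. Then $\pi_{j,k}<-2y_k$, so (P2) gives $k=k_j+1$ and $\dot\pi_{j,k}>8y_k$. Thus $\dot p_j\ge0$, and the second part of (8) gives $v_y\ge0$. In both cases,
$$y_{k+1}\ge(q-5\gamma\eta)y_k\ge(1-2\eta)y_k.$$

At $k=0$ we have $e_0=y_0=0$, so $e_1=0$, and $y_1>0$ by (10). If $k\ge1$, $y_k>0$ and $e_k\le y_k$, then
$$\frac{e_{k+1}}{y_{k+1}}\le\frac{qe_k+3\eta\gamma y_k}{(q-5\gamma\eta)y_k}\le\frac{e_k}{y_k}+16\gamma\eta.$$
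Since $16\gamma\eta T\le16\gamma H\le1$, induction gives $e_k\le y_k$ for all $k\le T$. The second claim now follows from (6).

For $k<k_0$, inequality (10) always applies. So $y_{k+1}\ge(1-2\eta)y_k+\eta\gamma/n$, and $y_{k_0}\ge(1-e^{-2})\gamma/(2n)\ge\gamma/(3n)$. $\square$

**Lemma 4.** *Let $1\le j\le J$. If $y_k\ge s_j^{50}$ for some $k\le k_{j-1}+1$, then $y_k\ge s_j^{49}$ for some $k\le k_j+1$.*

*Proof.* Write $s=s_j$, and recall that $s\le\gamma=\omega/100$. Suppose the conclusion fails. By Lemma 3,
$$\omega s^{50}\le y_k<s^{49}\qquad\text{for }k_j-N_j\le k\le k_j+1. \tag{11}$$
At these steps, the last two errors in (9) are at most $7s^{49}$.

We examine the steps $k=k_j-l$. If $\eta\ge s^{14}$, we take only $l=0$. Otherwise we take $l_0\le l\le N_j$, where $l_0=\lceil s^{14}/\eta\rceil$. Each examined step is at distance at least $s^{14}/\eta$ from every interval $[k_i,k_i+2]$ with $1\le i\le J$ and $i\ne j$. By (P1), and since $\pi_{j,k}\ge0$, we get $p_i\ge s^{31}/2$ for every $i\ge1$. So (7) and (8) give
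$$v_y\ge s^{33}\quad\text{if }\lambda_0=0,\qquad\qquad v_y\ge y_k\,\frac{-\dot p_j}{p_j}\quad\text{if }\lambda_0>0. \tag{12}$$

*Case $\eta\ge s^{14}$.* At $k=k_j$, property (P2) gives $p_j\le2s^{31}$ and $-\dot p_j\ge\omega\eta/2$. By (11) and (12),
$$y_{k_j+1}\ge\eta v_y\ge\min\Big\{\eta s^{33},\ \frac{\omega^2\eta^2s^{50}}{4s^{31}}\Big\}\ge s^{49}.$$
This contradicts (11).

*Case $\eta<s^{14}$.* At each examined step, (P1) gives $\pi_{j,k}\ge\omega s^{28}$ and $\pi_{j,k}/(l\eta)\ge\omega s^{14}$. Hence $p_j\le3\pi_{j,k}$, and (P3) gives $-\dot p_j\ge\pi_{j,k}/(2l\eta)$. Also $y_k/(l\eta)\le s^{35}$. Both alternatives in (12) therefore imply
$$y_{k+1}\ge\Big(1+\frac1{6l}\Big)y_k\ge\Big(1+\frac1l\Big)^{1/6}y_k.$$
Multiplying over $l$ and using $l_0\le2s^{14}/\eta$,
$$y_{k_j-l_0+1}\ge\omega s^{50}\Big(\frac{N_j+1}{l_0}\Big)^{1/6}\ge\omega s^{50}\big(s^{-13}/2\big)^{1/6}\ge\omega s^{48}\ge s^{49}.$$
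This again contradicts (11). $\square$

## B PROOF OF LEMMA 1

*Proof.* Let $\mathcal L(x,\lambda)$ be the objective in (3). It is continuous, strongly convex in $x$, and concave in $\lambda$ on a compact convex set. Hence it has a saddle point $(x,\lambda)$ with $x=\mathrm{Sel}_\varepsilon(\varphi)$. In particular, $x$ minimizes $\langle\lambda,\varphi\rangle$. With $x^\star=\mathrm{Sel}_0(\varphi)$,
$$\varphi_i(x)-\varepsilon g=\mathcal L(x,\mathbf e_i)\le\mathcal L(x,\lambda)\le\mathcal L(x^\star,\lambda)\le-g.$$
The function $\max_i\varphi_i$ is $\mu$-strongly convex, with minimum $-g$ at $x^\star$. Evaluating it at $x$ and at $0$ gives $\|x-x^\star\|^2\le2\varepsilon g/\mu$ and $\|x^\star\|^2\le2g/\mu$. This proves (a).

For (b), use primes for the second family. Put
$$\psi=\varphi'-\varphi,\qquad r=\sqrt{2\max\{g,g'\}/\mu},\qquad t=\|\lambda-\lambda'\|_p\le2.$$
By (a), $\|x\|,\|x'\|\le2r$, so we may assume $r>0$. Each $\psi_i$ is $\delta$-Lipschitz and vanishes at $0$. Evaluating each family at the min-max point of the other gives $|g-g'|\le\delta r$. Strong convexity gives $g\le\sigma(\varphi)^2/(2\mu)$, and likewise for $g'$, so $r\le\sigma/\mu$.

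Since $x$ minimizes $\langle\lambda,\varphi\rangle$ and $x'$ minimizes $\langle\lambda',\varphi'\rangle$,
$$\begin{aligned}\mu\|x-x'\|^2&\le\langle\lambda,\varphi(x')-\varphi(x)\rangle+\langle\lambda',\varphi'(x)-\varphi'(x')\rangle\\&=\underbrace{-\langle\lambda-\lambda',\varphi(x)-\varphi'(x')\rangle}_{T_1}+\underbrace{\langle\lambda',\psi(x)\rangle-\langle\lambda,\psi(x')\rangle}_{T_2}.\end{aligned}$$

For $p\in(1,2]$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ (Ball et al., 1994). The optimality of $\lambda$ therefore gives
$$\langle\lambda-\lambda',\varphi(x)\rangle\ge\varepsilon g\big(\|\lambda\|_p^2-\|\lambda'\|_p^2\big)+\varepsilon gt^2/\kappa.$$
Add the corresponding inequality for $\lambda'$, and use $\big|\|\lambda\|_p^2-\|\lambda'\|_p^2\big|\le2t$. We obtain
$$T_1\le2\delta rt-\varepsilon\mu r^2t^2/(2\kappa).$$

We bound $T_2$ in two ways. First, $T_2\le\delta(\|x\|+\|x'\|)\le4\delta r$. Hence $\mu\|x-x'\|^2\le8\delta r\le8\delta\sigma/\mu$, which gives the second bound in (b).

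Next, $\|\lambda-\lambda'\|_1\le m^{1/\kappa}t\le et$, so
$$T_2=\langle\lambda,\psi(x)-\psi(x')\rangle+\langle\lambda'-\lambda,\psi(x)\rangle\le\delta\|x-x'\|+2e\delta rt.$$
Adding the bound on $T_1$ and maximizing over $t$,
$$\mu\|x-x'\|^2\le\delta\|x-x'\|+8\delta rt-\frac{\varepsilon\mu r^2t^2}{2\kappa}\le\delta\|x-x'\|+\frac{32\kappa\delta^2}{\varepsilon\mu}.$$
Thus $\|x-x'\|\le(1+\sqrt{32\kappa/\varepsilon})\,\delta/\mu\le7\sqrt{\kappa/\varepsilon}\;\delta/\mu$. $\square$

## C PROOF OF THEOREM 2

### C.1 Upper Bound

*Proof.* In the subproblem of Algorithm 1, $\mathrm{Sel}_0(\varphi)=v_S(x_k)$ and $g(\varphi)=\frac12\|v_S(x_k)\|^2$. So Lemma 1(a) shows that the method is $\zeta$-conflict-avoidant. Lemma 2 gives descent and convergence.

Let $M=7L\sqrt\kappa/\zeta$. By (5), $E_k\le\xi e^{\eta Mk}$. Taking $K=\lfloor\ln(1/\xi)/(2\eta M)\rfloor$ in (4) gives
$$\sup_kD_k\le\sqrt\xi+7\xi^{\mu/(4M)}\le8\xi^{\mu/(4M)}.\qquad\square$$

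### C.2 Lower Bound

*Proof.* Fix $\iota$ with $\zeta+\eta\le\iota\le c_0$. The constant $c_0$ is chosen last, sufficiently small in terms of the other absolute constants. Let $x_0=(1,0)$ and $z\in\{0,1\}$. Let $S_j$ consist of $j$ ones followed by $n-j$ zeros. We write $y$ for the second coordinate. The losses are
$$\ell_1(x;z)=\tfrac12\|x\|^2+zh_0(x),\qquad\ell_2(x;z)=\ell_1(x;z)+\sum_{j\ge1}h_j(x).$$
The finitely many smooth functions $h_j$ are chosen one at a time. Their gradients are nonzero on disjoint regions, and $\|\nabla^2h_j\|\le1/2$. We also ensure $\|\nabla h_0\|\le1$. Thus every intermediate instance is normalized.

Except in a final central disc, we ensure that $\|\nabla h_j(x)\|\le\|x\|/10$. Outside that disc, $\|v_S(x)+x\|\le\|x\|/10$, and so
$$\|\hat v_k-v_S(x_k)\|\le2\zeta\|x_k\|,\qquad0.8\,\eta\|x_k\|\le\|x_k\|-\|x_{k+1}\|\le1.2\,\eta\|x_k\|. \tag{13}$$
By *time* we mean $\eta$ times the number of steps. The *entry point* of a run at radius $r$ is its first iterate of norm at most $r$. Adding a function that vanishes outside the disc of radius $r$ changes no run up to this entry point, because the method is deterministic and first-order.

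**Step 1: Initial separation.** Fix a smooth nondecreasing function $\chi$ that equals $0$ on $[0,1/2]$ and $1$ on $[3/4,\infty)$. Let $h_0(x)=-\alpha_0\chi(\|x\|)y$, where the absolute constant $\alpha_0>0$ is small enough for the bounds above. All later functions vanish outside the disc of radius $1/2$.

By (13), each run reaches radius $1/2$ within time $2$. It spends time at least $1/5$ where $\|x\|\ge3/4$. On $S_0$, the entry point at radius $1/2$ has $|y|\le4\zeta$. On $S_n$,
$$y_{k+1}\ge(1-\eta)y_k+\eta\alpha_0\chi(\|x_k\|)-2\eta\zeta,$$
so the entry point has $y\ge e^{-3}\alpha_0/5-4\zeta$. The angle between these two entry points is therefore at least an absolute constant.

**Step 2: Bisection.** Let $c_1,c_2$ be the constants of Lemma 5 below, and let $\tau=\iota/c_1$. For small $c_0$, we have $\tau\le1/4$, and the angle from Step 1 is at least $4c_2\tau^2$.

Suppose the runs on $S_i$ and $S_j$, with $j-i\ge2$, enter the current radius at an angle of at least $4c_2\tau^2$. Consider the run on $S_{\lfloor(i+j)/2\rfloor}$. By the triangle inequality, its entry point makes an angle of at least $2c_2\tau^2$ with one of the two. We keep that pair and add the function given by Lemma 5. The angle is restored to $4c_2\tau^2$, and the current radius shrinks by the factor $1-\tau$. After at most $\lceil\log_2n\rceil$ rounds, the pair consists of neighbors $S\simeq S'$.

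**Step 3: Growth.** Apply Lemma 5 to this pair with widths $2\tau,4\tau,\dots$, for as long as the width is at most $1/4$. Each application supplies the angle required by the next. These widths sum to at most $1/2$. At the end, the angle is at least $c_2/16$, and the current radius is
$$r\ge\tfrac14(1-\tau)^{\lceil\log_2n\rceil}\ge c\,n^{-C\iota}. \tag{14}$$

**Step 4: Separating the limits.** Rescale so that $r=1$, and rotate so that the first axis bisects the two entry points. This is harmless, since $h\mapsto r^2h(\cdot/r)$ preserves all the required bounds. One entry point has $y\ge w$ and the other has $y\le-w$, where $w=c_2/64$.

Add the last function $h(x)=-\alpha_1(1-\chi(\|x\|))y$, where $\alpha_1>0$ is an absolute constant much smaller than $w$. Both runs reach radius $1/2$ within time $2$. Until then,
$$|y_{k+1}-(1-\eta)y_k|\le\eta(C\alpha_1+2\zeta).$$
So one run arrives with $y\ge\alpha_1$, and the other with $y\le0$.

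In the disc of radius $1/2$, the two gradients are $x$ and $x-(0,\alpha_1)$. Hence $v_S(x)=\Pi(x)-x$, where $\Pi$ is the projection onto the segment from $(0,0)$ to $(0,\alpha_1)$. The runs remain in this disc, because
$$\|x_{k+1}\|\le(1-\eta)/2+\eta\alpha_1+\eta\zeta/2\le1/2.$$

Let $\delta_k=\|x_k-\Pi(x_k)\|$. An exact step preserves $\Pi(x_k)$ and multiplies $\delta_k$ by $1-\eta$. Therefore
$$\delta_{k+1}\le(1-\eta/2)\delta_k,\qquad\|\Pi(x_{k+1})-\Pi(x_k)\|\le\eta\zeta\delta_k.$$
Each run converges, and its projection moves by at most $\zeta$ in total. The projections start at opposite ends of the segment. So the limits are at least $\alpha_1-2\zeta\ge\alpha_1/2$ apart. Undoing the scaling and using (14) with $\iota=\zeta+\eta$ completes the proof. $\square$

**Lemma 5.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $\tau\le1/4$ and $\zeta+\eta\le c_1\tau$. Suppose both losses have gradient $x$ in the disc of radius $r$, and two runs enter this disc at an angle of at least $c_2\tau^2$. Then there is a smooth function $h$ such that:*

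1. *$h$ vanishes for $\|x\|\ge r$ and is constant for $\|x\|\le(1-\tau)r$;*
2. *$\|\nabla^2h\|\le1/2$ and $\|\nabla h(x)\|\le\|x\|/10$;*
3. *after $h$ is added to $\ell_2$, the two runs enter radius $(1-\tau)r$ at an angle of at least $4c_2\tau^2$.*

*Proof.* Rescale to $r=1$, and let the first axis bisect the entry points. With $w=c_2\tau^2/4$, the *upper* run enters with $y\ge w$ and the *lower* run with $y\le-w$.

Fix a smooth function $P\ge0$ supported in $(0,1)$. We take it nondecreasing before $1/4$, constant near $1/4$, and nonincreasing afterwards. On $[1/2,3/4]$, we take it to be a positive multiple of $e^{-2000u}$. Then $Q(u)=P(\min\{u,1/4\})$ is also smooth. Define
$$h(x)=-\tau^2\big[P(u)\tanh(y/\tau)+Q(u)\big],\qquad u=(1-\|x\|)/\tau.$$
Its gradient is $\nabla h=-(0,U)-Vx/\|x\|$, where
$$U=\tau P(u)\operatorname{sech}^2(y/\tau),\qquad V=-\tau\big[P'(u)\tanh(y/\tau)+Q'(u)\big].$$
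The Hessian of $h$ is bounded by an absolute multiple of $\|P\|_{C^2}$, uniformly in $\tau$. We scale $P$ by a small absolute constant so that $\|\nabla^2h\|\le1/2$ and $|U|+|V|\le\|x\|/10$. This gives claims 1 and 2.

We will choose $c_2$ small in terms of $P$, and then take $c_1=\min\{c_2/320,\,1/120\}$. By (13), each run crosses the annulus within time $2\tau$. The errors $\eta(\hat v_k-v_S(x_k))$ during the crossing have total norm at most $4\zeta\tau\le w/20$.

*The lower run.* If $y\le0$, then $V\le0$, both where $P$ rises and where it falls. Hence $\langle\nabla h,-x\rangle=Uy+V\|x\|\le0$, and (2) gives $v_S(x)=-x$. By induction, the lower run satisfies $y\le-(1-2\tau)w+w/20<0$ up to and including its exit.

*The upper run.* Write $v_S(x)=-x-\lambda\nabla h(x)$ with $\lambda\in[0,1]$. For $y\ge0$, its second coordinate satisfies
$$v_y\ge-1.1\,y+\lambda U. \tag{15}$$
As long as $y$ stays nonnegative, this gives $y_{k'}\ge0.45\,y_k-w/20$ for any steps $k\le k'$ of the crossing. By induction, $y\ge0.4w$ throughout. Moreover, if $y$ ever reaches $40w$, then the run exits with $y\ge16w$.

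Suppose instead that $y<40w$ throughout. By (13), the run spends time at least $\tau/5$ in the region $u\in[1/2,3/4]$. Consider a step in this region.

- If $\lambda<1$, then (2) gives $\langle\nabla h,v_S\rangle\le0$. Since $\langle v_S,x/\|x\|\rangle\le-1/2$,
$$v_y\ge\frac V{2U}=1000\sinh(y/\tau)\cosh(y/\tau)\ge\frac{1000\,y}\tau\ge\frac{400\,w}\tau.$$
- If $\lambda=1$, then (15) gives $v_y\ge\tau P(3/4)/3-44w\ge400\,w/\tau$, provided $c_2$ is small enough.

So $y$ increases by at least $80w-w/20$ across this region, a contradiction.

The upper run therefore exits with $y\ge16w$, and the lower run with $y<0$. Both exit points have norm at most $1$, so the angle between them is at least $16w=4c_2\tau^2$. $\square$

### C.3 Proof of Corollary 1

*Proof.* Carry out the construction of Section C.2 with $\iota=c_0/\ln(3n)$. By (14), the final radius $r$ is at least an absolute constant. Outside the disc of radius $r/2$, we have $\|v_S(x)\|\ge0.4r$. So if the constant in the hypothesis is small enough, the step size and the relative error there are both at most $\iota/2$.

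Thus Steps 1–3 and the first half of Step 4 apply unchanged. By (13), both runs enter the last disc within time $C$. They remain in it, and their projections start $\alpha_1r$ apart. Each projection moves by at most $\eta\bar\zeta$ per step. Since $\Pi$ is $1$-Lipschitz, for $\eta k\ge C$ the iterates are at least $\alpha_1r-2\eta k\bar\zeta$ apart. $\square$

## D PROOF OF THEOREM 3

### D.1 Upper Bound

*Proof.* Lemma 1(a) shows that Algorithm 2 is $\varepsilon$-dominating. The stability bound is Lemma 1(b) with $\delta=G/n$ and $\sigma=B$. $\square$

### D.2 Lower Bound

*Proof.* Let
$$k=\min\{\lfloor\log_2m\rfloor,\lfloor n/2\rfloor\},\qquad\bar\varepsilon=\max\{\varepsilon,k/n\},\qquad r=2\sqrt{\bar\varepsilon}.$$
An $\varepsilon$-dominating learner is also $\bar\varepsilon$-dominating. Index the tasks by $u\in\{\pm1\}^k$, repeating a task if $m>2^k$. The samples are vectors $z\in\mathbb R^k$ with $\|z\|_1\le2k/\bar\varepsilon$. Let $x_0=0\in\mathbb R^{1+k}$ and
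$$\ell_u(x;z)=\tfrac12\|x-b_u(z)\|^2,\qquad b_u(z)=\frac1{16}\Big(1+r^2\Big(1-\frac{\langle u,z\rangle}k\Big),\ \frac{r\,u}{\sqrt k}\Big).$$
We have $\|b_u(z)-b_u(z')\|\le1$ and $\|b_u(z)\|\le1$, so the instance is normalized.

Let $N=\lceil\bar\varepsilon n/(2k)\rceil$. Then $kN\le n$, $n/N\le2k/\bar\varepsilon$ and $N\le3\bar\varepsilon n/(2k)$. For $a\in\{\pm1\}^k$, let $S_a$ consist of $k$ blocks followed by zeros. Block $j$ contains $N$ copies of $a_j(n/N)\mathbf e_j$. The sample mean is $a$. Up to additive constants, the objectives are therefore $\frac12\|x-b_u\|^2$ with $b_u=b_u(a)$.

Direct computation gives $\langle b_u,b_a\rangle=\|b_a\|^2$ for every $u$. So the point $b_a$ improves every task by exactly $\frac12\|b_a\|^2$. Task $a$ cannot improve by more, and hence $g_{S_a}=\frac12\|b_a\|^2$. The guarantee for task $a$ then says that the output $\hat x$ satisfies
$$\|\hat x-b_a\|^2\le\bar\varepsilon\|b_a\|^2. \tag{16}$$

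Since $\hat x$ is Pareto optimal, it lies in the convex hull of the points $b_u$. Thus $16\hat x=(1+r^2\theta,\ r\bar u/\sqrt k)$ for some $\bar u\in[-1,1]^k$, where $\theta=1-\langle\bar u,a\rangle/k$. By Cauchy–Schwarz, $0\le\theta\le\|\bar u-a\|/\sqrt k$. So (16) gives $(r^4+r^2)\theta^2\le\bar\varepsilon(1+r^2)$, that is, $\theta\le1/2$.

Let $\Psi(a)\in\mathbb R^k$ be the expectation of the last $k$ coordinates of the output on $S_a$. We have shown that $\langle a,\Psi(a)\rangle\ge r\sqrt k/32$ for every $a$. Let $a^{(j)}$ denote $a$ with coordinate $j$ flipped. For uniformly random $a$ and $j$,
$$\mathbb E\big[a_j\big(\Psi_j(a)-\Psi_j(a^{(j)})\big)\big]=2\,\mathbb E\big[a_j\Psi_j(a)\big]\ge\frac r{16\sqrt k}.$$
Hence $\|\Psi(a)-\Psi(a^{(j)})\|\ge\frac18\sqrt{\bar\varepsilon/k}$ for some $a$ and $j$.

The datasets $S_a$ and $S_{a^{(j)}}$ differ in $N$ samples. Replace these one at a time. By the triangle inequality and Jensen's inequality, the stability is at least
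$$\frac1{8N}\sqrt{\frac{\bar\varepsilon}k}\ge\frac1{12n}\sqrt{\frac k{\bar\varepsilon}}=\frac1{12}\min\Big\{\frac1n\sqrt{\frac k\varepsilon},\ \frac1{\sqrt n}\Big\}.$$
If $k=\lfloor\log_2m\rfloor$, this is the claim. Otherwise $k\ge n/3$, and the right side is at least $c/\sqrt n$. $\square$

### D.3 Proof of Corollary 2

*Proof.* Let $\beta$ be the stability of Algorithm 2. Obtain $S'$ from $S$ by replacing $z_j$ with an independent copy $z_j'$. The function $W=\ell_i(\cdot;z_j')-\ell_i(\cdot;z_j)$ is $G$-Lipschitz. Exchanging the two samples gives
$$\mathbb E\,W(\hat x(S))=\tfrac12\,\mathbb E\big[W(\hat x(S))-W(\hat x(S'))\big]\le G\beta/2.$$
Averaging over $j$ shows that $\mathbb E[F_i(\hat x)-f_{S,i}(\hat x)]\le G\beta/2$. Since the learner is $\varepsilon$-dominating,
$$\mathbb E\,F_i(\hat x)\le F_i(x_0)-(1-\varepsilon)\,\mathbb E\,g_S+G\beta/2.$$

Let $x^\star$ attain $g^\star$, so that $\|x^\star-x_0\|^2\le2g^\star/\mu$. For each task, $\ell_i(x^\star;z)-\ell_i(x_0;z)$ ranges over an interval of length at most $G\|x^\star-x_0\|$. Hoeffding's lemma, applied to the maximum over the $m$ tasks, gives
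$$\mathbb E\,g_S\ge g^\star-G\sqrt{\frac{g^\star\ln m}{\mu n}}\ge(1-\varepsilon)g^\star-\frac{G^2\kappa}{4\varepsilon\mu n}.$$
Substituting this bound and $\beta\le7G\sqrt{\kappa/\varepsilon}/(\mu n)$ proves the claim. $\square$
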